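# Sharp Orders of Approximation by Superpositions of a Sigmoidal Function in Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewicki and Marino estimated the uniform error of sigmoidal approximation for functions of one variable with a partition property (P), governed by a function $\phi$. We reduce their constant and extend the theorem to the closed convex hull of the ridge functions on $\mathbb R^d$ whose profiles have this property. For $d\ge2$, $\phi(t)=t^p$ and every bounded sigmoidal function, the error on a compact set is $O((\log n/n)^{1/p})$ if $p>2$ and $O(n^{-1/2-(1/p-1/2)/d})$ if $1\le p<2$. For the Heaviside function and sets with interior points both orders are exact, including the logarithm, with no restriction on the coefficients. For $p=2$ our bounds differ by a factor $\log n$.

**Keywords:** *sigmoidal function, ridge function, $\phi$-variation, uniform approximation, discrepancy*

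**AMS subject classification:** 41A25, 41A30, 41A63

## 0. Introduction

Throughout, a *sigmoidal function* is a bounded function $g:\mathbb R\to\mathbb R$ with limit $0$ at $-\infty$ and limit $1$ at $+\infty$. An example is the Heaviside function $H=1_{[0,\infty)}$. Put

$$G_n=\Big\{\sum_{i=0}^n c_i\,g(a_i\cdot x+b_i):\ a_i\in\mathbb R^d,\ b_i,c_i\in\mathbb R\Big\},\qquad \gamma=\sup_t\big|g(t)-\tfrac12\big|. \tag{0.1}$$

Let $d=1$. Suppose that, for every $m$, the domain of a continuous function $f$ can be cut into $m$ intervals on which $f$ oscillates by at most $\phi^{-1}(C/m)$. This is property (P). Extending a theorem of Gao and Xu [6], Lewicki and Marino [8: Theorem 1.1] proved that then

$$\operatorname{dist}(f,G_n)\le(1+8\|g\|_\infty)\,\phi^{-1}(C/n) \tag{0.2}$$

in the uniform norm. They pointed out that applications call for several variables.

We study what becomes of (0.2) for averages of ridge functions $h(a\cdot x)$ whose profiles $h$ satisfy (P). Theorem 1.1 gives upper bounds for every $\phi$ and $g$. Theorem 1.5 gives lower bounds for convex $\phi$ and $g=H$. For $d\ge2$, $\phi(t)=t^p$ and $g=H$, they show that the worst error on a compact set with interior points has the exact order

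$$\Big(\frac{\log n}{n}\Big)^{1/p}\quad(p>2),\qquad\qquad n^{-\frac12-\frac1d\left(\frac1p-\frac12\right)}\quad(1\le p<2). \tag{0.3}$$

Thus for $p>2$ the exponent in (0.2) survives in every dimension, but a logarithm is unavoidable already in the plane. The constants in the upper bounds grow at most like $\sqrt d$. For $d=1$ we replace $1+8\|g\|_\infty$ by $\gamma$. We do not determine the exact power of the logarithm at $p=2$.

The closest earlier results concern smaller classes. Barron [1] obtained the order $n^{-1/2}$ in $L_2$ under a Fourier condition, and [9] extends this to profiles of bounded variation. For such profiles and $g=H$, Ma, Siegel and Xu [12] proved the uniform bound $n^{-1/2-1/(2d)}$, using the discrepancy theorem of Matoušek [13]. This is the upper bound in (0.3) for $p=1$. The corresponding lower bound for unrestricted coefficients in Siegel [17] loses a logarithmic factor. For functions whose Fourier transform has a finite moment of order $\alpha\le\frac12$, Liao, Ming and Yu [10: Theorem 3.6] obtained the uniform bound $n^{-\alpha}\sqrt{d\log n}$ for shallow ReLU networks. For $\alpha<\frac12$ we lower it to $(d\log n/n)^\alpha$, and we allow any Hölder profile in place of the cosine (Theorem 2.3 and Example 2.4).

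The upper bounds combine a multiscale expansion, as in [18] and [10], with partial colouring and chaining, as in [13] and [17]. Discrepancy bounds that improve for small sets, as Lemma 1.3 does, were developed by Ezra [5]. The logarithmic lower bound uses sums of Haar functions on dyadic rectangles of equal area, familiar from Talagrand [19]. Related ideas are the induction over scales of Schmidt [16] and the lower bounds for $\varepsilon$-nets of Pach and Tardos [15]. What we add there is an inequality that tolerates perturbations of arbitrary size (Lemma 1.6), and a planar configuration on which every half-plane is a simple perturbation. The other lower bound is a duality argument in the spirit of Bourgain, Lindenstrauss and Milman [2], with the sum-of-squares device used in lower bounds for cubature.

## 1. Main result

Let $\phi$ be a continuous, strictly increasing map of $[0,\infty)$ onto itself, let $C>0$, and write $\omega(t)=\phi^{-1}(Ct)$. We consider continuous functions $h:\mathbb R\to\mathbb R$ with the property

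**(P)** *For every $m\in\mathbb N$ there are $m-1$ points dividing $\mathbb R$ into $m$ closed intervals, on each of which the oscillation of $h$ is at most $\omega(1/m)$.*

A function on $[a,b]$ with property (P) in the sense of [8] has this property once it is extended by constants.

Let $E\subset\mathbb R^d$ be compact. Distances are taken in the supremum norm on $E$. Denote by $\mathcal F$ the closed convex hull in $C(E)$ of the functions $h(a\cdot x)$, where $a\in\mathbb R^d$ and $h$ satisfies (P). The letters $K,c$ denote positive constants which may change from line to line. They are absolute unless a dependence is indicated.

**Theorem 1.1.** *Let $g$ be a sigmoidal function and $n\in\mathbb N$.*

(i) *If $d=1$ and $f$ satisfies* (P)*, then*

$$\operatorname{dist}(f,G_n)\le\gamma\,\omega\big(\tfrac1{n+1}\big). \tag{1.1}$$

(ii) *If $d\ge2$, $f\in\mathcal F$, and $J\ge0$ is an integer with $2d(J+1)2^J\le n$, then*

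$$\operatorname{dist}(f,G_n)\le K\gamma\sum_{j=0}^J2^{(j-J)/2}\,\omega(2^{-j}). \tag{1.2}$$

(iii) *If $d\ge2$, $f\in\mathcal F$ and $k=\lfloor d^{-1}\log_2n\rfloor$, then*

$$\operatorname{dist}(f,G_n)\le K\gamma\sqrt{\frac dn}\ \sum_{j=k}^\infty(j-k+1)^{3/2}\,2^{j/2}\,\omega(2^{-j}). \tag{1.3}$$

The proof needs two lemmas. Finitely many hyperplanes are *in general position* if any of them that have a common point have linearly independent normals.

**Lemma 1.2.** *Let $f$ be continuous on $\mathbb R^d$ and let $Q=c_0+\sum_{i=1}^nc_iH(a_i\cdot x+b_i)$, where the hyperplanes $a_i\cdot x+b_i=0$ are in general position. If $|f-Q|\le\varepsilon$ on $\mathbb R^d$, then $\operatorname{dist}(f,G_n)\le2\gamma\varepsilon$.*

**Proof.** A constant needs only one term in (0.1), so

$$P_N=c_0+\sum_{i=1}^nc_i\,g(N(a_i\cdot x+b_i))\in G_n.$$

By compactness it suffices to bound $\limsup|f(x_N)-P_N(x_N)|$ when $x_N\to x\in E$ along a subsequence of the integers.

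Let $A$ be the set of indices of the hyperplanes through $x$, and put

$$u=c_0+\sum_{i\notin A}c_iH(a_i\cdot x+b_i)+\frac12\sum_{i\in A}c_i .$$

By general position, $Q$ takes all the values $u+\frac12\sum_{i\in A}\pm c_i$ in every neighbourhood of $x$. Hence $|f(x)-u|+\frac12\sum_{i\in A}|c_i|\le\varepsilon$. On the other hand,

$$|f(x_N)-P_N(x_N)|\le|f(x)-u|+\gamma\sum_{i\in A}|c_i|+o(1).$$

Since $2\gamma\ge1$, the lemma follows. ∎

A *slab* is a set $\{x:s\le a\cdot x<t\}$ with $a\neq0$ and $-\infty\le s<t\le\infty$. For $\delta,r>0$ put

$$\Psi(\delta,r)=\min(\delta,r)\big(1+\log^+(r/\delta)\big).$$

This function is non-decreasing in each variable and homogeneous of degree one. So multiplying one of its arguments by $\Lambda\ge1$ multiplies it by at most $\Lambda$.

We use the following two known results.

**(A)** (Haussler [7: Corollary 1].) Let a family of measurable subsets of a probability space have VC-dimension at most $d$, and let $0<\varepsilon\le1$. If all symmetric differences of distinct members have measure at least $\varepsilon$, then the family has at most $(50/\varepsilon)^d$ members.

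**(B)** (Lovett and Meka [11: Theorem 4], with their tolerance sent to zero by compactness.) Let finitely many vectors $v_j\in\mathbb R^M$ and thresholds $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le M/16$. Then there is $z\in[-1,1]^M$, with at least $M/2$ coordinates equal to $\pm1$, such that $|z\cdot v_j|\le\lambda_j|v_j|$ for all $j$. Here $|v|$ is the Euclidean norm.

**Lemma 1.3.** *Let $d\ge2$ and $0<\delta\le1$. Let $S_i$ be finitely many slabs, let $w_i\ge0$, $\sum w_i\le1$ and $|\beta_i|\le1$, and put*

$$F=\sum_iw_i\beta_i1_{S_i},\qquad V=\sum_iw_i\beta_i^21_{S_i}.$$

*For a real $m>0$ let $\Delta=\big(d\,\Psi(\delta,m^{-1/d})/m\big)^{1/2}$. Suppose that $V\le\delta$ on $\mathbb R^d$, and that either $\Delta\le\delta$ or $\sup|F|\le\delta$. Then some linear combination $F'$ of at most $m$ of the functions $1_{S_i}$ satisfies $|F-F'|\le K\Delta$ on $\mathbb R^d$.*

**Proof.** If $\Delta>\delta$, take $F'=0$. The same choice works if $m<256$, because then $\Delta^2\ge\delta/2048$, while $|F|\le\sqrt\delta$ by the Cauchy–Schwarz inequality. So assume that $\Delta\le\delta$ and $m\ge256$.

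We change the weights in steps. Suppose that at present exactly $N>m$ weights are positive, that their sum is at most $1$, and that $V\le\delta'=\Lambda\delta$. The constant $\Lambda\ge1$ will be fixed at the end. The set $A=\{i:0<w_i\le2/N\}$ has at least $N/2$ elements. For $\nu=1,2$ put

$$v_\nu(x)=\big(w_i\beta_i^\nu1_{S_i}(x)\big)_{i\in A},\qquad \rho(x,y)=\sum_iw_i|1_{S_i}(x)-1_{S_i}(y)|.$$

Then

$$|v_\nu(x)|^2\le\frac{2\delta'}N,\qquad|v_\nu(x)-v_\nu(y)|^2\le\frac{2\rho(x,y)}N. \tag{1.4}$$

Give mass $w_i/2$ to each of the at most two half-spaces defining $S_i$. Then $\rho(x,y)$ is at most twice the mass of the half-spaces separating $x$ from $y$. No $d+1$ half-spaces in $\mathbb R^d$ realize all $2^{d+1}$ membership patterns, so (A) applies to the sets of half-spaces containing a point. It shows that for $0<s\le100$ there is an $s$-net of $(\mathbb R^d,\rho)$ with at most $(100/s)^d$ points. (For $s\ge1$ a single point suffices.)

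Put $r=100(256/N)^{1/d}$ and $\tau=\min(\delta',r)$. For $l=0,1,\dots$ choose a $2^{-l}\tau$-net $T_l$ and a threshold $\lambda_l\ge0$ with

$$|T_l|\le\frac N{256}\Big(\frac{2^lr}\tau\Big)^d,\qquad\lambda_l^2=16\Big(l+d\log\frac{2^lr}\tau\Big).$$

Stop when $2^{-l}\tau$ is smaller than every positive weight. Then every $x$ has the same vectors $v_\nu$ as some point of the last net. For $y\in T_l$, $l\ge1$, let $y'$ be a nearest point of $T_{l-1}$. Apply (B) in $\mathbb R^A$ to the following vectors:

- $v_\nu(y)$ for $y\in T_0$, with threshold $\lambda_0$;
- $v_\nu(y)-v_\nu(y')$ for $y\in T_l$, $l\ge1$, with threshold $\lambda_l$;
- $(w_i)_{i\in A}$, with threshold $0$.

This is permitted, since

$$1+\frac N{128}\sum_{l\ge0}e^{-l}\le\frac N{32}\le\frac{|A|}{16}.$$

After replacing $z$ by $-z$ if necessary, at least $N/8$ coordinates of $z$ equal $-1$. Replace $w_i$ by $w_i(1+z_i)$ for $i\in A$. The new weights are non-negative, their sum is unchanged, and at most $7N/8$ of them are positive.

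The values $F(x)$ and $V(x)$ change by $z\cdot v_1(x)$ and $z\cdot v_2(x)$. Note that $\lambda_0=0$ unless $\tau=\delta'$, and that $\lambda_l^2\le32d(l+1)(1+\log(r/\tau))$. Following the chain from $x$ to $T_0$ and using (1.4), we get

$$|z\cdot v_\nu(x)|\le\sum_{l\ge0}\lambda_l\Big(\frac{2^{2-l}\tau}N\Big)^{1/2}\le K\Big(\frac{d\,\Psi(\delta',r)}N\Big)^{1/2}\le K\Big(\frac{\Lambda m}N\Big)^{1/2}\Delta. \tag{1.5}$$

The last inequality uses $r\le1600\,m^{-1/d}$.

In successive steps the numbers $N$ exceed $m$, and each is at most $7/8$ of the preceding one. So the sum of the bounds (1.5) never exceeds $K_0\sqrt\Lambda\,\Delta$, where $K_0$ is absolute. Fix $\Lambda$ with $K_0\sqrt\Lambda\le\Lambda-1$. Since $\Delta\le\delta$, the inequality $V\le\Lambda\delta$ persists by induction. We may therefore continue until at most $m$ weights are positive, and the resulting function is $F'$. ∎

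**Proof of Theorem 1.1.** For (i), take the partition into $n+1$ intervals given by (P). On each interval replace $f$ by its midrange, that is, the mean of its supremum and infimum. The resulting step function is within $\frac12\omega(\frac1{n+1})$ of $f$, and Lemma 1.2 gives (1.1).

For (ii) and (iii) we may assume that $f=\sum_s\mu_sh_s(a_s\cdot x)$ is a finite convex combination with $a_s\ne0$. Put $\alpha_j=2\omega(2^{-j})$ and fix $J$. For each $s$ and $0\le j\le J$, take the partition for $h_s$ into $2^j$ intervals. Every knot $t$ determines a hyperplane $a_s\cdot x=t$.

Hyperplanes with dependent normals can meet only if their knots satisfy a non-trivial linear equation. Hence a small displacement of the knots puts all these hyperplanes in general position, while the oscillations remain at most $\alpha_j$. By Lemma 1.2, it now suffices to approximate $f$ on $\mathbb R^d$ by a constant plus a combination of at most $n/2$ indicators of slabs bounded by these hyperplanes.

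Let $h_{s,j}$ be the right-continuous step function formed from the midranges, and let $f_j=\sum_s\mu_sh_{s,j}(a_s\cdot x)$. Then $f_0$ is constant, $|f-f_J|\le\alpha_J/2$, and the jumps of $h_{s,j}$ have size at most $\alpha_j$. The difference $h_{s,j}-h_{s,j-1}$ is bounded by $\alpha_{j-1}$ and has at most $2^{j+1}$ intervals of constancy. Give each corresponding slab the weight $2^{-j-1}\mu_s$. We obtain

$$f_j-f_{j-1}=2^{j+1}\alpha_{j-1}F_j,\qquad F_j=\sum_iw_i\beta_i1_{S_i}, \tag{1.6}$$

where $|\beta_i|\le1$, $\sum w_i\le1$ and $\sum w_i1_{S_i}\le2^{-j-1}$.

To prove (ii), we may assume $J\ge1$. Put

$$M=\sum_{j=1}^J2^{j/2}\alpha_{j-1},\qquad\pi_j=2^{j/2}\alpha_{j-1}/M.$$

Then

$$f_J-f_0=2^{J/2+1}MF,\qquad F=\sum_{j=1}^J\pi_j2^{(j-J)/2}F_j.$$

In $F$, give the slabs of level $j$ the weights $\pi_jw_i$ and the coefficients $2^{(j-J)/2}\beta_i$. Then

$$V\le\sum_j\pi_j2^{j-J}2^{-j-1}\le\delta:=2^{-J}.$$

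With $m=n/2$ we have $\Psi(\delta,m^{-1/d})\le\Psi(\delta,1)\le(J+1)\delta$, so $\Delta^2\le2d(J+1)\delta/n\le\delta^2$. By Lemma 1.3, $f$ is approximated within $K2^{-J/2}M+\alpha_J/2$. This gives (1.2).

To prove (iii), let $J>k$. For $k\le j\le J$ put $l=j-k+1$ and $m_j=n/(4l^2)$. Then $\sum m_j<n/2$ and $m_j^{-1/d}\le2l\,2^{-k}$.

Up to an additive constant, $f_k/(2^k\alpha_k)$ has the form required in Lemma 1.3, with half-spaces of weights $2^{-k}\mu_s$ and with $\delta=1$. It is bounded by $1$. So $m_k$ slabs and a constant approximate $f_k$ within

$$K2^k\alpha_k\,(d\,2^{-k}/n)^{1/2}=K\sqrt{d/n}\;2^{k/2}\alpha_k .$$

For $j>k$ apply the lemma to $F_j$, with $\delta=2^{-j-1}$ and $m=m_j$. Here $|F_j|\le\delta$ and

$$\Psi(\delta,m_j^{-1/d})\le2^{-j-1}\big(1+\log(2l\,2^l)\big)\le Kl\,2^{-j}.$$

By (1.6), $f_j-f_{j-1}$ is approximated within $K\sqrt{d/n}\;l^{3/2}2^{j/2}\alpha_{j-1}$. Add these errors and $\alpha_J/2$, apply Lemma 1.2, and let $J\to\infty$. This gives (1.3). ∎

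**Remark 1.4.** If $0\le g\le1$, the constant in (1.1) is $\frac12$, while that in (0.2) is $9$. No constant smaller than $\frac12$ works for all $n$. Indeed, take $g=H$, $\omega(t)=t$ and $f(x)=x$ on $[0,1]$. Every element of $G_n$ is constant on a subinterval of length $1/(n+2)$, so $\operatorname{dist}(f,G_n)\ge1/(2n+4)$.

We turn to lower bounds for

$$\mathcal E_n=\sup_{f\in\mathcal F}\operatorname{dist}(f,G_n).$$

**Theorem 1.5.** *Let $d\ge2$, let $E$ have interior points, let $\phi$ be convex, and let $g=H$. Then for all $n\ge2$*

$$\mathcal E_n\ge c\,\omega\Big(\frac{\log n}n\Big) \tag{1.7}$$

*and*

$$\mathcal E_n\ge c_d\,n^{-\frac12+\frac1{2d}}\,\omega(n^{-1/d}). \tag{1.8}$$

Inequality (1.7) rests on a discrete statement. Let $L\ge1$ and $I=\{0,\dots,2^L-1\}$. For $0\le b\le L$, divide $I$ into *$b$-blocks* of $2^b$ consecutive integers. For $b\ge1$, let $r_b$ equal $1$ on the first half and $-1$ on the second half of every $b$-block. For $y\in\{0,1\}^L$, let $y|b$ be its prefix of length $b$. Put

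$$\Phi(i,y)=\sum_{b=1}^L(-1)^{y_b}r_b(i).$$

A *jump* of a function on $I$ is a pair $\{i,i+1\}$ on which it is not constant.

**Lemma 1.6.** *For every binary word $v$ of length $0,\dots,L$, let $P_v$ be a real function on $I$. Suppose that these functions have $T$ jumps in total, and put $P(i,y)=\sum_{b=0}^LP_{y|b}(i)$. Then*

$$\max_{i,y}|\Phi(i,y)-P(i,y)|\ge L-4T2^{-L}.$$

**Proof.** Put $D_v=(-1)^{v_b}r_b-P_v$ if $v$ has length $b\ge1$, and $D_\emptyset=-P_\emptyset$. Let $v$ have length $b$, let $y\in\{0,1\}^L$ extend $v$, and let $R$ be a block. Denote by $N(v,y,R)$ the total number of jumps inside $R$ of $P_{y|b},\dots,P_{y|L}$, and put

$$s(v,y,R)=\frac1{|R|}\sum_{i\in R}\sum_{l=b}^LD_{y|l}(i)-4N(v,y,R).$$

If $R$ is a $b$-block, let $U(v,R)$ be the maximum of $s(v,y,R)$ over the extensions $y$ of $v$. Let $U_b$ be the mean of $U(v,R)$ over these $2^L$ pairs $(v,R)$. Let $\overline D_b$ be the mean of $D_v(i)$ over $i\in I$ and the words $v$ of length $b$, and let $T_b$ be the total number of jumps of the corresponding $P_v$. Clearly $U_L=\overline D_L-4T_L2^{-L}$. We claim that

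$$U_{b-1}\ge U_b+1+\overline D_{b-1}-4T_{b-1}2^{-L}\qquad(1\le b\le L). \tag{1.9}$$

Fix a word $u$ of length $b-1$ and a $b$-block $R$, with first half $R'$ and second half $R''$. For $e=0,1$ let $y^e$ attain $U(ue,R)$. Write $N_e=N(ue,y^e,R)$ and $s_e(\cdot)=s(ue,y^e,\cdot)$. We first show that

$$\tfrac12\Big(\max_es_e(R')+\max_es_e(R'')\Big)\ge\tfrac12\big(U(u0,R)+U(u1,R)\big)+1. \tag{1.10}$$

Suppose that $N_0=N_1=0$. The functions $r_l$ with $l>b$ are constant on $R$. So $\sum_{l\ge b}D_{y^e|l}$ differs on $R$ from $(-1)^er_b$ by a constant. Hence $s_0(R')=U(u0,R)+1$ and $s_1(R'')=U(u1,R)+1$, which gives (1.10).

Suppose instead that $N_0+N_1\ge1$. A jump inside $R$ lies inside at most one of its halves. Therefore

$$\tfrac12\big(s_e(R')+s_e(R'')\big)\ge U(ue,R)+2N_e .$$

Averaging over $e$ gives (1.10) again.

Now $U(u,R')$ is at least $\max_es_e(R')$, plus the mean of $D_u$ on $R'$, minus four times the number of jumps of $P_u$ inside $R'$. The same holds for $R''$. Averaging (1.10) over $u$ and $R$ proves (1.9).

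The sum $\overline D=\sum_b\overline D_b$ is the mean of $\Phi-P$, and $U_0\le\max(\Phi-P)$. Thus (1.9) yields

$$\max(\Phi-P)\ge L+\overline D-4T2^{-L}.$$

Complementing all digits of $y$ changes the sign of $\Phi$. So the same argument gives $\max(P-\Phi)\ge L-\overline D-4T2^{-L}$. One of these two inequalities implies the assertion. ∎

**Proof of Theorem 1.5.** The problem is invariant under affine changes of variable, so we may assume that $E$ contains the ball of radius $2$ about the origin. Since $\phi$ is convex, $\omega(t)/t$ is non-increasing. Consequently a continuous $h$ satisfies (P) whenever, for some $k\in\mathbb N$,

$$\operatorname{osc}h\le\omega(1/k),\qquad\operatorname{Var}h\le k\,\omega(1/k). \tag{1.11}$$

Indeed, for $m\le k$ any partition will do. For $m>k$, take $m$ intervals of equal variation and use $k\omega(1/k)/m\le\omega(1/m)$.

*Proof of* (1.7). By restriction to a coordinate plane we may assume $d=2$. Denote the coordinates by $(x,Y)$. Let $L$ be the least integer with $L2^L\ge16(n+1)$, and put $M=2^L$. Choose $q>0$ so small that $8(n+1)M\sqrt q<1$. For $i\in I$ and a binary word $v$ put

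$$X_i=\Big[\frac iM,\frac{i+1/2}M\Big],\qquad Y(v)=\sum_lv_lq^l.$$

If $y$ extends a word $v$ of length $b$, then $0\le Y(y)-Y(v)\le2q^{b+1}$. If two words of equal length differ in one of their first $b$ digits, their values of $Y$ differ by at least $q^b/2$.

Fix $1\le b\le L$. For $y|b=v$ and $x\in X_i$, the number $Y(y)+q^bx/2$ lies in the interval

$$Y(v)+q^b\Big[\frac i{2M},\ \frac{2i+1}{4M}+2q\Big].$$

For fixed $v$ these intervals are disjoint, are ordered by $i$, and lie in $[Y(v),Y(v)+q^b/2)$. So they are also disjoint for different $v$. Let $h_b$ equal $(-1)^{v_b}r_b(i)$ on each of them, be linear in the gaps, and be constant on the two remaining half-lines. It changes sign at most $2^b\cdot2^{L-b+1}=2M$ times. Thus $\frac12\omega(\frac1{2M})h_b$ satisfies (1.11) with $k=2M$, and

$$f(x,Y)=\frac{\omega(1/(2M))}{2L}\sum_{b=1}^Lh_b\big(Y+q^bx/2\big)$$

belongs to $\mathcal F$. By construction,

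$$f(x,Y(y))=\frac{\omega(1/(2M))}{2L}\,\Phi(i,y)\qquad(x\in X_i). \tag{1.12}$$

Now take any element of $G_n$. Consider one of its terms $H(ax+a'Y+a'')$ at the points $(x,Y(y))$, $0\le x\le1$. If $a=0$, it depends only on $y$. Otherwise it equals $H(a(x-\tau(y)))$, where $\tau(y)=-(a'Y(y)+a'')/a$.

In the latter case put $s=|a'/a|$. Let $\beta$ be the least $b\in\{0,\dots,L-1\}$ with $sq^{b+1}\le\sqrt q$, and let $\beta=L$ if there is none. On the words with a given prefix of length $\beta$, the function $\tau$ varies by at most $2\sqrt q$. Call such a prefix *active* if $\tau(y)\in[0,1]$ for one of its extensions $y$.

There are at most two active prefixes. This is clear if $\beta\le1$. If $\beta\ge2$, then $sq^\beta>\sqrt q$. So for two words that differ in one of the first $\beta-1$ digits, the values of $\tau$ differ by at least

$$sq^{\beta-1}/2>1/(2\sqrt q)>1.$$

Hence active prefixes can differ only in their last digit.

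For each term and each of its active prefixes, remove from $[0,1]$ the smallest closed interval containing the values of $\tau$ on the extensions of that prefix. The total length removed is at most $4(n+1)\sqrt q<1/(2M)$. So we can choose a remaining point $x_i$ in every $X_i$.

Consider a term at the points $(x_i,Y(y))$. On the extensions of an active prefix it does not depend on $y$, and it has at most one jump in $i$. For all other $y$ it does not depend on $i$, and can be included in $P_y$ without creating a jump. Thus on these points our element of $G_n$, and any multiple of it, has the form in Lemma 1.6 with $T\le2(n+1)$. Since $4T2^{-L}\le L/2$, the lemma and (1.12) give

$$\operatorname{dist}(f,G_n)\ge\tfrac14\,\omega\big(\tfrac1{2M}\big).$$

The choice of $L$ implies $M\le Kn/\log n$. As $\omega(t)/t$ is non-increasing, (1.7) follows.

*Proof of* (1.8). In this part all constants may depend on $d$. Let $B$ be the unit ball, and let $\sigma$ be the normalized measure on its boundary $S$. Let $p_j^\nu$ be the orthonormal Gegenbauer polynomials for the weight $w_\nu(t)=(1-t^2)^{\nu-1/2}$, where $\nu\ge1$. We use

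$$\big(w_{\nu+1}p_{j-1}^{\nu+1}\big)'=-\sqrt{j(j+2\nu)}\;w_\nu p_j^\nu\quad(j\ge1),\qquad(1-t^2)^\nu p_j^\nu(t)^2\le K_\nu. \tag{1.13}$$

The identity is a form of the Gegenbauer equation. For the inequality see [4].

We also use the singular value decomposition of the Radon transform ([3], [14: Section IV.3]), in the following form. Let $Z$ be a sum of spherical harmonics of degrees $j,j-2,\dots$. Then there is a polynomial $\eta$ whose integral over $B\cap\{\theta\cdot x=t\}$ is $w_{d/2}(t)p_j^{d/2}(t)Z(\theta)$, and

$$\|\eta\|_{L_2(B)}\le K(j+1)^{(d-1)/2}\|Z\|_{L_2(\sigma)}.$$

The polynomials belonging to different $j$ are orthogonal in $L_2(B)$.

Write $w=w_{d/2+1}$ and $p_j=p_j^{d/2+1}$. Integration in $t$, with (1.13), gives the following consequence. If each $Z_j$ is a sum of harmonics of degrees $j,j-2,\dots$, then there is a polynomial $\eta$ such that, for all $\theta\in S$ and $|t|\le1$,

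$$\int_{B\cap\{\theta\cdot x\ge t\}}\eta=w(t)\sum_{j=1}^JZ_j(\theta)p_{j-1}(t),\qquad\|\eta\|^2_{L_2(B)}\le KJ^{d+1}\sum_{j=1}^J\|Z_j\|_{L_2(\sigma)}^2. \tag{1.14}$$

Let $N=\lceil K_1n^{1/d}\rceil$, where $K_1\ge1$ will depend only on $d$, and let $k=4N+1$. Put $h(t)=\int_{-1}^twp_k$ on $[-1,1]$ and $h=0$ elsewhere, and let

$$f_0(x)=\int_Sh(\theta\cdot x)\,d\sigma(\theta).$$

By (1.13), $h$ is continuous and $|h|\le K/k$. By the Cauchy–Schwarz inequality, $\operatorname{Var}h\le K$. So (1.11) shows that $c\,k\,\omega(1/k)f_0\in\mathcal F$.

Consider on $S\times[-1,1]$ the measures

$$d\mu=(wp_k)^2\,dt\,d\sigma,\qquad d\mu_0=\frac{dt\,d\sigma}{\pi\sqrt{1-t^2}}.$$

By (1.13), $wp_k^2\le K(1-t^2)^{-1/2}$, and hence $\mu\le K\mu_0$. The same bound shows that the probability measure $wp_k^2\,dt$ gives mass at least $\frac12$ to an interval $[-t_0,t_0]$, where $t_0<1$ depends only on $d$. So the total mass of $\mu$ is at least $c_0=w(t_0)/2$.

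Let $\mathcal V$ be the real space of functions on $S\times(\mathbb R/2\pi\mathbb Z)$ spanned by products of polynomials in $\theta$ and trigonometric polynomials in $\tau$, both of degree at most $N$. Its dimension is $D\ge cN^d$. With respect to the invariant probability measure, the squares of the elements of an orthonormal basis of $\mathcal V$ add up to the constant $D$, by rotation invariance.

Take any $P\in G_n$. Almost everywhere on $B$, each of its terms is a constant or a multiple of some $H(\theta_i\cdot x-\cos\tau_i)$ with $\theta_i\in S$. Let $\mathcal V_0$ consist of the elements of $\mathcal V$ that vanish at all the points $(\theta_i,\pm\tau_i)$ and $(-\theta_i,\pi\pm\tau_i)$. Let $R$ be the sum of the squares of an orthonormal basis of $\mathcal V_0$, divided by $D$. Then $0\le R\le1$.

The space $\mathcal V_0$, and hence $R$, is invariant under $\tau\mapsto-\tau$ and under $(\theta,\tau)\mapsto(-\theta,\pi-\tau)$. Thus $R$ is a polynomial of degree at most $2N$ in $\theta$ and in $t=\cos\tau$, and $R(-\theta,-t)=R(\theta,t)$. It vanishes at the points $(\theta_i,\cos\tau_i)$. Moreover $\int(1-R)\,d\mu_0\le4(n+1)/D$. If $K_1$ is large enough, it follows that

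$$\int R\,d\mu\ge c_0/2.$$

Expand $p_k(t)R(\theta,t)=\sum_jZ_j(\theta)p_{j-1}(t)$. By orthogonality, only indices with $|j-1-k|\le2N$ occur, so $2N<j\le2k$. Each $Z_j$ has degree at most $2N$, and

$$Z_j(-\theta)=(-1)^{k+j-1}Z_j(\theta)=(-1)^jZ_j(\theta).$$

Also $\sum_j\|Z_j\|^2=\iint p_k^2R^2w\,dt\,d\sigma\le1$. Hence (1.14) provides $\eta$, with $\|\eta\|_{L_2(B)}\le Kk^{(d+1)/2}$, whose integrals over half-spaces are $W=wp_kR$.

Since $W$ vanishes for $t=-1$ and at the points $(\theta_i,\cos\tau_i)$, we have $\int_BP\eta=0$. On the other hand, $h(\theta\cdot x)=\int_{-1}^1h'(t)H(\theta\cdot x-t)\,dt$. Therefore

$$\int_B(f_0-P)\eta=\iint h'(t)W(\theta,t)\,dt\,d\sigma=\int R\,d\mu\ge c_0/2 .$$

Thus $\operatorname{dist}(f_0,G_n)\ge ck^{-(d+1)/2}$, and so $\mathcal E_n\ge ck^{-(d-1)/2}\omega(1/k)$. Since $k\le Kn^{1/d}$, this proves (1.8). ∎

## 2. Further results

The upper and lower bounds meet when the growth of $\phi$ stays on one side of the quadratic.

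**Theorem 2.1.** *Let $d\ge2$ and $n\ge2$, let $\phi$ be convex, and let $g$ be a sigmoidal function.*

(i) *If $\phi(t)/t^p$ is non-decreasing for some $p>2$, then*

$$\mathcal E_n\le K_p\,\gamma\;\phi^{-1}\Big(\frac{Cd\log n}n\Big). \tag{2.1}$$

(ii) *If $\phi(t)/t^p$ is non-increasing for some $p\in[1,2)$, then*

$$\mathcal E_n\le K_p\,\gamma\,\sqrt d\;n^{-\frac12+\frac1{2d}}\,\phi^{-1}\big(Cn^{-1/d}\big). \tag{2.2}$$

*If $g=H$ and $E$ has interior points, both estimates are exact up to factors depending only on $p$ and $d$.*

**Proof.** In case (i), $\omega(t)/t^{1/p}$ is non-increasing. If $n<2d$, approximation by a constant gives the error $\omega(1)\le K\omega(d\log n/n)$. Otherwise take the largest $J$ admissible in (1.2). Then

$$J+2\le\log_2n,\qquad2^{-J}<\frac{4d(J+2)}n\le\frac{6d\log n}n. \tag{2.3}$$

The sum in (1.2) is at most $\omega(2^{-J})\sum_{l\ge0}2^{-l(1/2-1/p)}$, and (2.1) follows.

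In case (ii), $\omega(2^{-j})\le2^{-(j-k)/p}\omega(2^{-k})$ for $j\ge k$. So the sum in (1.3) is at most $K_p2^{k/2}\omega(2^{-k})$. Since $2^k\le n^{1/d}<2^{k+1}$ and $\omega(2t)\le2\omega(t)$, we get (2.2).

The last assertion follows from Theorem 1.5 and the inequality $\omega(dt)\le d\,\omega(t)$. ∎

**Example 2.2.** For $\phi(t)=t^p$ with $p\ge1$, $p\ne2$, Theorem 2.1 gives (0.3). For $p=2$ and $C=1$, the estimates (1.2), (2.3) and (1.7) give

$$c\Big(\frac{\log n}n\Big)^{1/2}\le\mathcal E_n\le K\gamma\Big(\frac{d\log^3n}n\Big)^{1/2}.$$

The upper bound holds for every sigmoidal $g$, and the lower bound under the assumptions of Theorem 1.5. We do not know the exact order in this case.

The next result carries [8: Theorem 2.2] over to several variables. Put $|a|_E=\max_{x\in E}|a\cdot x|$.

**Theorem 2.3.** *Let $d\ge2$ and $0<\alpha\le1$, and let $h:\mathbb R\to\mathbb R$ satisfy $|h(s)-h(t)|\le A|s-t|^\alpha$. Let $\mu$ be a finite signed Borel measure on $\mathbb R^d\times\mathbb R$ with $M=\int|a|_E^\alpha\,d|\mu|(a,b)<\infty$, and let*

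$$f(x)=c_0+\int\big(h(a\cdot x+b)-h(b)\big)\,d\mu(a,b).$$

*Then, for every sigmoidal $g$ and $n\ge2$,*

$$\operatorname{dist}(f,G_n)\le K_\alpha\gamma AM\cdot\begin{cases}(d\log n/n)^\alpha,&\alpha<\frac12,\\[2pt](d\log^3n/n)^{1/2},&\alpha=\frac12,\\[2pt]\sqrt d\;n^{-\frac12-\frac{2\alpha-1}{2d}},&\alpha>\frac12.\end{cases}$$

**Proof.** We may assume $AM>0$. For $|a|_E>0$, consider the profiles

$$t\mapsto\pm\frac{h(t+b)-h(b)}{A(2|a|_E)^\alpha}$$

on $[-|a|_E,|a|_E]$, extended by constants. Equidistant partitions show that they satisfy (P) with $\omega(t)=t^\alpha$. The function $(f-c_0)/(2^\alpha AM)$ is a Bochner integral in $C(E)$ of the corresponding ridge functions, with respect to the probability measure $|a|_E^\alpha\,d|\mu|/M$. So it lies in $\mathcal F$, and $\mathcal F$ is invariant under addition of constants. Apply Theorem 2.1 and Example 2.2. ∎

**Example 2.4.** Let $d\ge2$ and $E=[0,1]^d$. Let $f(x)=\operatorname{Re}\int e^{i\xi\cdot x}\,d\mu(\xi)$, where $\mu$ is a finite complex measure with $M=\int|\xi|_1^\alpha\,d|\mu|<\infty$ for some $0<\alpha<\frac12$. Theorem 2.3 with $h=\cos$ gives

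$$\operatorname{dist}(f,G_n)\le K_\alpha\gamma M\,(d\log n/n)^\alpha .$$

For $g(t)=t_+-(t-1)_+$, the elements of $G_n$ are shallow ReLU networks with at most $2n+2$ units. So for these $\alpha$ the factor $\sqrt{d\log n}$ in the one-layer case of [10: Theorem 3.6] is replaced by $(d\log n)^\alpha$. We do not claim that a logarithm is necessary for this smaller class.

**Remark 2.5.** The $\phi$-variation $V_\phi(h)$ is the supremum of $\sum_i\phi(|h(t_{i+1})-h(t_i)|)$ over finite increasing sequences $(t_i)$. By [8: Lemma 2.6], a continuous function on a compact interval with $V_\phi(h)\le C$ satisfies (P). So the upper bounds in Theorems 1.1 and 2.1 apply to such profiles, and they extend [8: Theorem 2.7].

The lower bounds remain true for this class too. Indeed, the profiles used in Theorem 1.5 are constant outside a compact interval and satisfy (1.11). Convexity of $\phi$ then gives

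$$V_\phi(h)\le\frac{\phi(\omega(1/k))}{\omega(1/k)}\operatorname{Var}h\le C .$$

Hence, under the assumptions of Theorem 1.5, the orders (0.3) are also exact for averages of ridge functions with $V_{t^p}(h)\le C$.
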